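# Kemeny Rankings Are as Hard as Set Cover and the Travelling Salesperson Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomially many pairwise comparisons suffice to elicit a Kemeny ranking of $k$ alternatives. Turning the answers into a ranking takes time about $2^k$ with the best known worst-case method, a dynamic programme from the 1960s.

We show that the base $2$ is optimal under the Set Cover Conjecture: for every $c<2$ there is a constant number of voters for which no $O(c^k)$ algorithm exists. Independently of this conjecture, an algorithm with base $c$ for Kemeny's rule with weighted ballots yields one with base $c+\varepsilon$ for the asymmetric Travelling Salesperson Problem with arbitrary weights. Both reductions rest on a sparsification lemma, which reduces Set Cover with bounded set size and the Travelling Salesperson Problem to instances of bounded degree. The tight bound extends to Probably Approximately Correct (PAC) elicitation under any sampling strategy, and to recognising preference matrices.

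## 1 Introduction

A system that ranks alternatives on behalf of a group must collect preferences and then aggregate them. Kemeny's rule, which minimises the number of pairwise disagreements with the voters, is a standard choice for the second task. George and Dimitrakakis (2024) treat the first task as a dueling bandits problem and show that polynomially many comparisons give a nearly optimal Kemeny score. Each of their algorithms ends with an exact Kemeny computation, whose cost also restricts their experiments. For $k$ alternatives this step takes time $2^k$ up to a polynomial factor, and to our knowledge the base has not been improved in sixty years. We show that improving it would refute the Set Cover Conjecture. With weighted ballots, it would also beat the Bellman–Held–Karp algorithm for the Travelling Salesperson Problem (TSP).

### 1.1 Contributions and Related Work

An election on $k$ alternatives is described by fewer than $k^2$ margins, whereas a Set Cover instance with $N$ elements and sets of size $\Delta$ may have about $N^\Delta$ sets. A reduction with $k\approx N$ therefore has to discard most of its input. For satisfiability, this is done by the sparsification lemma of Impagliazzo, Paturi and Zane (2001). We know of no earlier analogue for covering $N$ elements or for touring $N$ cities. Ours uses the fingerprint idea of the container method (Kleitman and Winston 1982) and, for tours, the rank-based approach of Bodlaender et al. (2015).

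**Contribution 1:** In Section 3, we reduce both problems to $2^{\eta N}$ instances of bounded degree, for any $\eta>0$.

The $2^k$ algorithm goes back to work of Lawler (1964) on feedback arc sets; Betzler et al. (2009) state it for Kemeny's rule. The rule is NP-hard (Bartholdi, Tovey and Trick 1989), even for four voters (Dwork et al. 2001) and for three (Peters 2026; Madarasi 2026). Standard reductions exclude time $2^{o(k)}$ under the Exponential Time Hypothesis, but they identify no particular base. Faster algorithms exist when the optimal score is small (Karpinski and Schudy 2010) or when an approximation is enough (Kenyon-Mathieu and Schudy 2007; Bentert et al. 2025). The Set Cover Conjecture of Cygan et al. (2016) is the usual basis for tight bounds on dynamic programming over subsets.

**Contribution 2:** In Section 4.1, we encode a sparse Set Cover instance by an election with $(1+\eta)N$ alternatives and constantly many voters. Under the conjecture, the optimal base for Kemeny's rule is therefore exactly $2$.

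The conjecture is incompatible with the asymptotic rank conjecture (Björklund and Kaski 2024; Pratt 2024), so a second source of hardness is desirable. The $2^N$ bound for TSP is due to Bellman (1962) and Held and Karp (1962). It has been improved in special cases, such as bounded degree (Björklund et al. 2012), but to our knowledge not for general directed instances with arbitrary weights. We cut a tour into short segments, as Krauthgamer and Trabelsi (2019) do when reducing directed Hamiltonicity to Set Cover with sets of logarithmic size.

**Contribution 3:** In Section 4.2, we encode sparse TSP with $(1+\eta)N$ alternatives. Any base achievable for Kemeny's rule with weighted ballots is thus achievable for TSP, up to an arbitrarily small loss.

George and Dimitrakakis also prune confidence intervals using necessary conditions on preference matrices. They note that a complete and efficiently checkable characterisation is ruled out by hardness results of Bachmeier et al. (2019). Brandt and Frank (2026) prove NP-hardness of the related problem of recognising majority relations of a fixed number of voters.

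**Contribution 4:** In Section 5, we show that $2$ is also the optimal base, under the conjecture, for PAC elicitation and for recognising preference matrices.

## 2 Voting, Covers and Tours

A *profile* consists of $n$ rankings of $k$ alternatives. Its *preference matrix* $Q$ records the fraction $q_{xy}$ of voters who place $x$ before $y$. The *Kemeny score* of a ranking $\succ$ is
$$\mathrm{KS}(Q,\succ)=\sum_{x\succ y}q_{yx}.$$
A *Kemeny ranking* minimises this score, and its first alternative is a *Kemeny winner*. In a *weighted profile*, every ballot comes with a multiplicity written in binary. The notation $O^*$ hides factors polynomial in the input length. Algorithms may be randomised with bounded error.

In **$\Delta$-Set Cover** we are given a universe $U$ of size $N$ and a family of sets of size at most $\Delta$ whose union is $U$. We seek the least number of sets that cover $U$.

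**Set Cover Conjecture** (Cygan et al. 2016). *For every $c<2$ there is a $\Delta$ such that $\Delta$-Set Cover cannot be solved in time $O^*(c^N)$.*

In **TSP** we are given a directed graph on a vertex set $U$ of size $N$, with nonnegative integer arc weights in binary. We seek the least weight of a Hamiltonian cycle, or *tour*, if one exists.

We describe elections through their objective functions. Let $[x\succ y]$ be $1$ if $x$ is placed before $y$, and $0$ otherwise. A *pairwise cost* is an integer combination of such indicators plus a constant. A *layer* is a pairwise cost
$$\sum_i\ \sum_{x\in A_i,\ y\in B_i}[x\succ y]$$
in which the sets $A_1,B_1,A_2,B_2,\dots$ are pairwise disjoint. The next lemma is the classical construction of McGarvey (1953) and Erdős and Moser (1964). The supplementary material proves every statement marked ★.

**Lemma 1 (★).** *Let $\Phi$ be a constant plus a sum of $\ell\ge1$ layers. One can construct a profile of $2\ell$ voters and a number $\kappa$ such that $\mathrm{KS}(Q,\succ)=\kappa+\Phi(\succ)/\ell$ for every ranking. For an arbitrary pairwise cost, a weighted profile with this property can be constructed in polynomial time.*

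An *interval* is an ordered pair $I=(a,b)$ of alternatives, called its *ends*. It is *proper* if $a\succ b$. For any other alternative $x$, put
$$\operatorname{in}(x,I)=[a\succ x]-[b\succ x].$$
If $I$ is proper, this pairwise cost indicates whether $x$ lies between the ends.

**Example 1.** Suppose that alternatives $m_1\succ\dots\succ m_H$ are held in a fixed order. The cost
$$\sum_{i=1}^H\operatorname{in}(m_i,I)+(H+1)[b\succ a]$$
is zero if $I$ is proper and contains no $m_i$, and is at least $1$ otherwise. So two alternatives can select one of $H+1$ places, however large $H$ is. Many intervals can share the same $m_i$, which keeps our reductions small.

## 3 Pruning of Sets and Arcs

We treat both problems together. For Set Cover, we first close the family under taking nonempty subsets. This preserves the optimum, and we may then take the *solutions* to be partitions of $U$. The *items* are the sets of the family. For TSP, the items are the arcs, the solutions are the tours, and we put $\Delta=2$.

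In both cases an item meets at most $\Delta$ points of $U$, and each point meets at most two items of a solution. The *degree* of a family of items is the largest number of its members that meet one point.

The first lemma shows that a short list containing all small pieces of a solution confines the whole solution to a few small sets.

**Lemma 2 (★).** *Let $\mathcal H$ be a family of sets of at most $s$ items each, and let $D>1$ satisfy $|\mathcal H|<D^s$. Write $h(P)$ for the number of members of $\mathcal H$ that contain $P$. For $P\in\mathcal H$, put*
$$C(P)=\{e:\ h(P\cup\{e\})\ge h(P)/D\}.$$
*Then $|C(P)|\le Ds$. If every subset of $X$ with at most $s$ items belongs to $\mathcal H$, then $X\subseteq C(P)$ for some $P\in\mathcal H$.*

Such a list can be computed without knowing the solution, because every piece of an optimal solution is itself optimal in a suitable sense.

**Lemma 3 (★).** *Let $1\le s<N/\Delta$ and $\beta=(2\mathrm eN/s)^{\Delta s}$. For either problem, one can compute in time $O^*(\beta^{O(1)})$ a family $\mathcal H$ of at most $\beta$ sets, each of at most $s$ items, with the following property. If a solution exists, there is an optimal solution all of whose subsets of at most $s$ items belong to $\mathcal H$.*

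For $s=\lceil\gamma N\rceil$ with a small constant $\gamma$, the bound $\beta$ is a small exponential in $N$, while $\beta^{1/s}$ is bounded by a constant. The first fact keeps the running time low. The second makes each $C(P)$ linear in size. Algorithm 1 then removes the points of high degree.

> **Algorithm 1.** Prune$(\gamma,B)$
>
> 1. Set $s=\lceil\gamma N\rceil$ and $D=\lceil(2\mathrm e/\gamma)^\Delta\rceil+1$.
> 2. Compute $\mathcal H$ as in Lemma 3.
> 3. For each $P\in\mathcal H$:
>    - Call a point *heavy* if it meets more than $B$ items of $C(P)$.
>    - Let $C'$ consist of the items of $C(P)$ that meet no heavy point.
>    - Output $C'\cup Y$ for each $Y\subseteq C(P)$ of degree at most $2$ and size at most $2\Delta DN/B$.

**Proposition 1 (★).** *For every $\Delta$ and $\eta>0$ there is a constant $B$ with the following property. Given an instance of $\Delta$-Set Cover or TSP, one can list in time $O^*(2^{\eta N})$ subfamilies of the items, each of degree at most $B$. If a solution exists, one of these subfamilies contains an optimal solution.*

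## 4 Reductions to Kemeny's Rule

Throughout this section $N$ exceeds a constant depending on the fixed parameters. Smaller instances are solved directly.

### 4.1 From Set Cover

Let $\mathcal S$ be a family of nonempty subsets of $U$ of size at most $\Delta$, with degree at most $B$. Pruning may leave elements uncovered, so we work with
$$\operatorname{val}(\mathcal S)=\min_{\mathcal A\subseteq\mathcal S}\Big(|\mathcal A|+\big|U\setminus\textstyle\bigcup\mathcal A\big|\Big).$$

**Groups and cells.** Fix a constant $L$. Split $\mathcal S$ into at most $\lceil BN/L\rceil$ groups of at most $L$ sets, and number the sets within each group. Let $U_j$ be the union of group $j$. Each $U_j$ has at most $\Delta L$ elements and meets at most $\Delta LB$ others. We can thus colour the groups with $Z=\Delta LB+1$ colours so that groups of equal colour have disjoint unions.

Put $H=2^{L+1}Z+1$. Identify the pairs $(z,A)$, for $z\in[Z]$ and $A\subseteq[L]$, with the even numbers $2,4,\dots,H-1$, and call them *cells*. The cell $(z,A)$ is *available* to group $j$ if the group has colour $z$ and $A$ consists of numbers of its sets. The cell then *selects* those sets.

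Put $K=2\Delta L+1$. For $g\in\{0,\dots,H\}$, define
$$p_j(g)=\begin{cases}|A|&\text{if } g=(z,A)\text{ is available to group } j,\\ K&\text{otherwise,}\end{cases}$$
$$u_v(g)=\begin{cases}1&\text{if } g=0\text{, or } g\text{ selects from some group a set containing } v,\\ 2&\text{otherwise.}\end{cases}$$

**Alternatives.** Let $R=\lceil N^{2/3}\rceil$. The election contains:

- one alternative for each element $v\in U$;
- an interval $I_j=(a_j,b_j)$ for each group;
- blocks $M_1,S_1,M_2,\dots,S_{H-1},M_H$ of $R$ alternatives each.

The members of $M_i=\{m_{i,1},\dots,m_{i,R}\}$ are *markers*, and those of $S_i$ are *spacers*. Distribute the elements and the intervals as evenly as possible over the indices $r\in[R]$. If $x$ is an element or an interval end with index $r$, and $f$ is a function on $\{0,\dots,H\}$, put
$$f\langle x\rangle=f(0)+\sum_{i=1}^H\big(f(i)-f(i-1)\big)[m_{i,r}\succ x].$$
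Let $g(x)=\sum_i[m_{i,r}\succ x]$. When the markers appear in the order of their blocks, $f\langle x\rangle=f(g(x))$.

**Cost.** Let $\Phi_0$ count the pairs from different blocks that violate the order $M_1,S_1,M_2,\dots,M_H$. Define $\Phi=\Phi_0+\sum_j\Psi_j+\sum_v\Theta_v$, where
$$\Psi_j=p_j\langle a_j\rangle+K\big(g(b_j)-g(a_j)\big)+K(H+1)[b_j\succ a_j],$$
$$\Theta_v=u_v\langle v\rangle-\sum_{j:\ v\in U_j}\operatorname{in}(v,I_j).$$
Each interval chooses a cell, as in Example 1, and pays for the selected sets. An element pays nothing if it can move inside an interval that covers it.

**Proposition 2 (★).** *The minimum of $\Phi$ is $\operatorname{val}(\mathcal S)$. Moreover, for all $\Delta$, $B$ and $\eta>0$ there is an $n_0$ such that, for every fixed even $n\ge n_0$, computing $\operatorname{val}(\mathcal S)$ reduces in polynomial time to computing the optimal Kemeny score of one profile with $n$ voters and at most $(1+\eta)N$ alternatives.*

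### 4.2 From the Travelling Salesperson Problem

A tour must cover all vertices and must also be connected. We certify connectivity by making the ranking list the segments of the tour in order. Fixed cells would prevent this, so we replace them by movable intervals.

**Segments.** Let the graph have degree at most $B$. Fix a constant $L$ and a *root* vertex, and put $t=\lfloor N/L\rfloor\ge2$. Guess a set $T$ of $t$ *terminals* containing the root. Set $\ell_j=L$ for each terminal other than the root, and $\ell_j=N-(t-1)L<2L$ for the root.

A *segment from $j$* is a simple directed path with $\ell_j$ arcs that starts at $j$, ends at a terminal, and has no terminal in between. It *covers* its vertices other than $j$.

Measure distances in the underlying undirected graph. Colour the vertices with constantly many colours so that distinct vertices at distance at most $4L$ receive different colours. The ball $V_j$ of radius $2L$ around $j$ then contains each colour at most once.

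The *type* of a segment is the sequence of colours of the vertices it covers. There are constantly many types, and a terminal has at most one segment of each type. If $j$ has a segment of type $\tau$, then
$$\text{this segment covers } v\iff v\in V_j\text{ and the colour of } v\text{ occurs in }\tau.\tag{1}$$
Guess a multiset of $t$ types. There are polynomially many choices.

**Alternatives.** The election has one alternative for each vertex and an interval $I_j=(a_j,b_j)$ for each terminal. It has one further interval, called a *token*, for each member of the multiset. Terminal $j$ *fits* token $J$ if it has a segment of the type of $J$. In that case $w(j,J)$ denotes the weight of the segment.

**Cost.** Call an ordered pair $(I,I')$ of distinct intervals *forbidden* unless $I$ is a token and $I'$ belongs to a terminal that fits it. Define
$$\begin{aligned}
\Phi_1&=\sum_{\text{intervals }(a,b)}[b\succ a],\\
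\Phi_2&=\sum_{(I,I')\text{ forbidden}}\ \sum_{x\text{ end of }I'}\operatorname{in}(x,I)+\sum_{j\in T\setminus\{\text{root}\}}[a_j\succ j],\\
\Phi_3&=\sum_{v\in U}\Big(2-\sum_{j:\ v\in V_j}\operatorname{in}(v,I_j)-\sum_{J\in\mathcal J_v}\operatorname{in}(v,J)\Big),\\
\Phi_4&=\sum_{j\text{ fits }J}w(j,J)\operatorname{in}(a_j,J).
\end{aligned}$$
Here $\mathcal J_v$ is the set of tokens whose type contains the colour of $v$. We combine the four costs with rapidly decreasing weights.

**Proposition 3 (★).** *Fix $B$ and $\eta>0$. TSP in graphs of degree at most $B$ reduces in time $O^*(2^{\eta N})$ to computing the optimal Kemeny scores of weighted profiles. Each profile has polynomial encoding length and at most $(1+\eta)N$ alternatives.*

### 4.3 Comparison of Running Times

Combining the three propositions gives the main result.

**Theorem 1 (★).** *Let $c>1$ and $\varepsilon>0$.*

1. *For every $\Delta$ there is an $n_0$ with the following property. If, for some even $n\ge n_0$, the optimal Kemeny score of $n$-voter profiles can be computed in time $O^*(c^k)$, then $\Delta$-Set Cover can be solved in time $O^*((c+\varepsilon)^N)$.*
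2. *If the optimal Kemeny score of weighted profiles can be computed in time $O^*(c^k)$, then TSP can be solved in time $O^*((c+\varepsilon)^N)$.*

**Corollary 1 (★).** *Assume the Set Cover Conjecture. For every $c<2$ and every sufficiently large even constant $n$, no $O^*(c^k)$ algorithm computes the optimal Kemeny score, a Kemeny ranking or a Kemeny winner of $n$-voter profiles.*

The same lower bound holds for minimum feedback arc set with integer weights bounded by a constant depending on $c$: give the arc $(x,y)$ weight $nq_{xy}$.

## 5 PAC Elicitation and Preference Matrices

An elicitation algorithm chooses pairs of alternatives and receives the preference of a random voter on each. Voters may be drawn with or without replacement. The algorithm is $(\delta,\rho)$-PAC if, with probability at least $1-\delta$, its ranking has a Kemeny score within $\rho$ of the optimum.

The uniform sampling algorithm of George and Dimitrakakis uses $O(k^6\rho^{-2}\log(k/\delta))$ comparisons. Followed by dynamic programming, it runs in time $O^*(2^k)$ for all constant $\delta$ and $\rho$. Under the conjecture, no sampling strategy achieves a smaller base for all constant $\rho$.

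**Corollary 2 (★).** *Assume the Set Cover Conjecture. For every $c<2$ there are constants $n$ and $\rho>0$ such that no $(1/3,\rho)$-PAC algorithm for $n$ voters runs in time $O^*(c^k)$. This holds for adaptive sampling, with or without replacement.*

A complete pruning rule for confidence intervals would retain exactly the values that some profile can produce. On intervals of length zero, it would decide whether a given matrix is a preference matrix.

**Corollary 3 (★).** *Whether a rational $k\times k$ matrix is the preference matrix of some profile, with any number of voters, can be decided in time $O^*(2^k)$. An $O^*(c^k)$ algorithm with $1<c<2$ would refute the Set Cover Conjecture and solve TSP in time $O^*((c+\varepsilon)^N)$ for every $\varepsilon>0$.*

## 6 Conclusion

Set Cover with bounded set size and TSP both reduce to Kemeny's rule with an arbitrarily small loss in the exponential base. Under the Set Cover Conjecture, dynamic programming over subsets therefore has the optimal base for computing Kemeny rankings, for eliciting them to high accuracy, and for recognising preference matrices. The reductions and the sparsification lemma are unconditional.

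The number of voters in Corollary 1 grows as $c$ approaches $2$, and the accuracy $\rho$ in Corollary 2 shrinks accordingly. Our results do not determine the best base for a particular small electorate, or for feedback arc set in unweighted simple digraphs.

# Supplementary Material

## A Additional Material for Section 2

### A.1 Proof of Lemma 1

Consider a layer with sets $A_1,B_1,\dots,A_m,B_m$, and let $E$ contain the remaining alternatives. Order each set arbitrarily, and denote the reversed order by a bar. Take the two voters
$$B_1A_1B_2A_2\cdots B_mA_mE\qquad\text{and}\qquad\bar E\,\bar B_m\bar A_m\cdots\bar B_1\bar A_1.$$
Both place $B_i$ before $A_i$, and they disagree on every other pair. Their total number of disagreements with a ranking is therefore a known constant plus twice the value of the layer. Summing over the layers and dividing by $2\ell$ gives the formula.

In an arbitrary pairwise cost, the identity $-[x\succ y]=[y\succ x]-1$ makes all coefficients nonnegative. Each indicator is a layer, and its coefficient becomes the multiplicity of its two ballots. If all coefficients vanish, use one empty layer. ∎

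## B Additional Material for Section 3

### B.1 Proof of Lemma 2

Double counting gives
$$\sum_e h(P\cup\{e\})=\sum_{P'\in\mathcal H:\ P'\supseteq P}|P'|\le s\,h(P).$$
Since $h(P)\ge1$, it follows that $|C(P)|\le Ds$. Also $P\subseteq C(P)$.

Start with $P=\emptyset$. While $|P|<s$ and some $e\in X$ lies outside $C(P)$, add $e$ to $P$. The set $P$ remains a subset of $X$ with at most $s$ items, so it remains in $\mathcal H$. Every step adds a new item and divides $h(P)$ by more than $D$. After $s$ steps we would have $1\le h(P)<|\mathcal H|/D^s<1$. Hence the process stops earlier, with $X\subseteq C(P)$. ∎

### B.2 Proof of Lemma 3

Number the items $0,\dots,m-1$. Let $w_i$ be the weight of item $i$, which is $1$ for Set Cover. Replace it by $2^mw_i+2^i$. Different sets of items now have different weights, and the lightest solution $X$ is optimal for the original weights. The new weights have polynomial length. We use the standard bound $\sum_{i\le r}\binom Ni\le(\mathrm eN/r)^r$ for $1\le r\le N$.

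**Set Cover.** For every $Y\subseteq U$ with $|Y|\le\Delta s$, compute the lightest partition of $Y$ into items, by dynamic programming over these subsets. Let $\mathcal H$ consist of those lightest partitions that have at most $s$ parts. At most $\beta$ subsets $Y$ are involved, which gives the size and time bounds.

Every $P\subseteq X$ is the lightest partition of its union, since otherwise we could replace it within $X$ and obtain a lighter solution. Thus $P\in\mathcal H$ whenever $|P|\le s$.

**TSP.** A *path system* is a set of arcs that forms vertex-disjoint directed paths. Its *signature* consists of the set of tails and the set of heads of its arcs. The signature determines the first vertices and the last vertices of the paths. Let $Y$ be the set of all these endpoints.

For a nonempty system $P$, let $y_0$ be the least vertex of $Y$. Define a vector $\chi_P$ over $\mathbb F_2$, indexed by the subsets of $Y$ that contain $y_0$. An entry is $1$ exactly if the subset contains both or neither of the endpoints of each path of $P$. If $P$ has $r$ arcs, the vector has at most $4^r$ coordinates.

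Put $\mathcal H_0=\{\emptyset\}$. For $r=1,\dots,s$, construct $\mathcal H_r$ as follows.

1. Form all path systems obtained by adding one arc to a member of $\mathcal H_{r-1}$.
2. For each signature, scan these candidates in order of increasing weight.
3. Keep a candidate if its vector is outside the span of those already kept for that signature.

Let $\mathcal H=\bigcup_{r\le s}\mathcal H_r$. Then
$$|\mathcal H|\le\sum_{r\le s}\binom Nr^24^r\le(2\mathrm eN/s)^{2s}=\beta,$$
and Gaussian elimination gives the time bound.

We show by induction on $r$ that every $P\subseteq X$ with $r\le s$ arcs lies in $\mathcal H_r$. Let $r\ge1$. As $r<N$, the set $P$ is a path system, and it is a candidate by induction. Its complement $F=X\setminus P$ is a path system with the same endpoint set $Y$.

Let $P'$ be any path system with the signature of $P$. Then $P'$ and $F$ have no tail in common, and every vertex has indegree and outdegree one in $P'\cup F$. This union thus consists of disjoint cycles, say $z$ of them. Each cycle uses arcs of both systems, so it meets $Y$.

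A subset of $Y$ has entry $1$ in both $\chi_{P'}$ and $\chi_F$ exactly if it contains all or none of the endpoints on each cycle. As it must contain $y_0$, there are $2^{z-1}$ such subsets. Therefore
$$\langle\chi_{P'},\chi_F\rangle=1\iff P'\cup F\text{ is a tour.}$$

In particular $\langle\chi_P,\chi_F\rangle=1$. If $P$ were discarded, $\chi_P$ would be a sum of vectors of lighter systems with the same signature. One of them would have inner product $1$ with $\chi_F$, and together with $F$ it would form a tour lighter than $X$. Hence $P$ is kept. ∎

### B.3 Proof of Proposition 1

We run Algorithm 1. With $s=\lceil\gamma N\rceil$ we have $\beta\le(2\mathrm e/\gamma)^{\Delta s}<D^s$, so Lemma 2 applies.

Since $\gamma\log(2\mathrm e/\gamma)\to0$ as $\gamma\to0$, we can fix $\gamma<1/(2\Delta)$ so that $\mathcal H$ and all the sets $C(P)$ are computed in time $O^*(2^{\eta N/2})$. This also fixes $D$, and $|C(P)|\le DN$.

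Next choose $B\ge4\Delta$ so large that $D\,H_2(2\Delta/B)\le\eta/2$, where $H_2$ is the binary entropy function. Then each $P$ gives at most $2^{\eta N/2}$ sets $Y$, which proves the time bound.

In an output $C'\cup Y$, a heavy point meets at most two items and any other point meets at most $B$. So the degree is at most $B$.

If a solution exists, Lemmas 2 and 3 show that some $C(P)$ contains an optimal solution $X$. This $C(P)$ has at most $\Delta DN/B$ heavy points. Let $Y$ consist of the items of $X$ that meet a heavy point. Then $Y$ has degree at most $2$ and size at most $2\Delta DN/B$, and $X\subseteq C'\cup Y$. ∎

## C Additional Material for Section 4

### C.1 Proof of Proposition 2

**Upper bound on the minimum.** Let $\mathcal A\subseteq\mathcal S$. For each group $j$, let $g_j$ be the available cell that selects its members of $\mathcal A$. Assign each covered element to one group that covers it.

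List the blocks in their intended order. Directly after $M_g$, place the intervals with $g_j=g$ one after another, each proper and enclosing its assigned elements. Place the uncovered elements at the very beginning.

Then $\Phi_0=0$ and $\sum_j\Psi_j=|\mathcal A|$. Covered elements have $\Theta_v=0$, and uncovered elements have $\Theta_v=1$. Hence $\min\Phi\le\operatorname{val}(\mathcal S)$.

For the converse, fix a ranking that minimises $\Phi$.

**The markers are in block order.** All coefficients of indicators in $\Phi$ are bounded by a constant, and each index is used by $O(N/R)$ elements and intervals. Thus the terms outside $\Phi_0$ that involve a given marker have total absolute weight at most some $w=O(N^{1/3})$. For large $N$ we have $2w<R$.

Take a maximal collection of disjoint pairs of markers that violate the block order, and suppose it has $\mu>0$ pairs. Consider one of them, with $m\in M_i$, $m'\in M_{i'}$, $i<i'$ and $m'\succ m$. Every spacer in $S_i$ is out of order with $m$ or with $m'$. Hence $\Phi_0\ge\mu R$.

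Remove these $2\mu$ markers and all spacers. By maximality, the remaining markers are in block order, so we can reinsert the removed alternatives to obtain $\Phi_0=0$. Spacers occur only in $\Phi_0$. The other terms therefore increase by at most $2\mu w<\mu R$, which contradicts minimality.

So the markers are in block order, and $f\langle x\rangle=f(g(x))$ for every element and interval end.

**Each interval chooses an available cell.** We claim that $I_j$ is proper and that $g(a_j)=g(b_j)$ is a cell available to $j$. Otherwise $\Psi_j\ge K$, by the following cases.

- If $b_j\succ a_j$, then $\Psi_j\ge-KH+K(H+1)=K$.
- If $a_j\succ b_j$ and $g(a_j)\ne g(b_j)$, then $g(b_j)-g(a_j)\ge1$, because both ends have the same index.
- If $a_j\succ b_j$ and the common value is not available, then $p_j(g(a_j))=K$.

Move $a_j$ and $b_j$, in this order, into the cell that selects nothing from group $j$. This makes $\Psi_j=0$. The only other terms that change are $\operatorname{in}(v,I_j)$ for $v\in U_j$, and their total change is at most $2\Delta L<K$. This contradicts minimality and proves the claim.

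Let $g_j$ be the cell of $I_j$, and let $\mathcal A$ consist of the sets that the cells $g_j$ select from their groups. Then $\sum_j\Psi_j=|\mathcal A|$.

**Uncovered elements pay.** Intervals in different cells are disjoint. Indeed, if $g_j<g_{j'}$, then $g_j+1<g_{j'}$. The end $b_j$ precedes a marker of $M_{g_j+1}$, and $a_{j'}$ follows a marker of $M_{g_{j'}}$, so $b_j\succ a_{j'}$.

The groups with $v\in U_j$ have different colours and hence different cells. So $v$ lies in at most one of their intervals, and $\Theta_v\ge0$.

Suppose that $\Theta_v=0$. Then $u_v(g(v))=1$, and $v$ lies in some $I_j$ with $v\in U_j$. It follows a marker of $M_{g_j}$ and precedes a marker of $M_{g_j+1}$, so $|g(v)-g_j|\le1$. Since $u_v$ equals $2$ at odd arguments, $g(v)=g_j\ge2$.

Thus $g_j$ selects a set containing $v$ from a group of the same colour as $j$. Groups of one colour have disjoint unions, so this group is $j$, and $\mathcal A$ covers $v$. Every uncovered element therefore has $\Theta_v\ge1$, and $\min\Phi\ge\operatorname{val}(\mathcal S)$.

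**Number of voters.** Up to an additive constant, $\Phi$ is a sum of boundedly many layers.

- $\Phi_0$ needs one layer for each pair of blocks.
- For fixed $i$, the terms $[m_{i,r}\succ x]$ outside $\Phi_0$ form vertex-disjoint stars with bounded coefficients. For each sign and each integer $q\ge1$, the terms whose coefficient has that sign and absolute value at least $q$ give one layer. Negative terms are reversed as in Lemma 1.
- The terms $[b_j\succ a_j]$ give $K(H+1)$ copies of one layer.
- We have $-\operatorname{in}(v,I_j)=[v\succ a_j]+[b_j\succ v]-1$. The sets $U_j$ of one colour are disjoint, so these terms need two layers per colour.

The total is bounded in terms of $\Delta$, $B$ and $L$, and empty layers can raise it to any larger number. Lemma 1 gives the profile, whose optimal score determines $\min\Phi$.

**Number of alternatives.** There are at most $N+2\lceil BN/L\rceil+(2H-1)R$ alternatives. For $L=\lceil4B/\eta\rceil$ and large $N$, this is at most $(1+\eta)N$. ∎

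### C.2 Proof of Proposition 3

Fix a guess of terminals and types. Call a ranking *valid* if $\Phi_1=\Phi_2=\Phi_3=0$.

**Signs of the costs.** Always $\Phi_1\ge0$. If $\Phi_1=0$, all intervals are proper, and so $\Phi_2\ge0$.

Suppose that $\Phi_2=0$ as well. Then the terminal intervals are pairwise disjoint, and so are the tokens. No end of a token lies inside a terminal interval. Each $I_j$ is therefore either disjoint from all tokens or contained in exactly one, which $j$ must fit. In the second case we say that $j$ *chooses* its segment of that token's type.

Every vertex now lies in at most one terminal interval and at most one token. So every summand of $\Phi_3$ is nonnegative. In an invalid ranking, the first nonzero value among $\Phi_1,\Phi_2,\Phi_3$ is thus a positive integer.

**A valid ranking gives a tour.** Since $\Phi_3=0$, every vertex $v$ lies in some $I_j$ with $v\in V_j$, and in a token whose type contains the colour of $v$. That token contains $I_j$. By (1), the segment chosen by $j$ covers $v$.

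Each terminal chooses at most one segment, and $\sum_j\ell_j=N$. As all $N$ vertices are covered, every terminal chooses a segment and every vertex is covered exactly once. Mapping each terminal to the last vertex of its segment is therefore a permutation of $T$.

Suppose that the segment of $j$ ends at a terminal $j'$ other than the root. No other segment covers $j'$, so the alternative $j'$ lies in $I_j$. Together with the last sum in $\Phi_2$, this gives
$$a_j\succ j'\succ a_{j'}.$$
A cycle of the permutation that avoided the root would thus give a cycle in the ranking. Hence the permutation is a single cycle, and the segments form a tour. Its weight is $\Phi_4$.

**A tour gives a valid ranking.** Starting at the root, cut the tour into one segment of $N-(t-1)L$ arcs and $t-1$ segments of $L$ arcs. Consider the guess given by their first vertices and their types, and give each segment its own token.

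Go through the segments in tour order. For the segment from $j$, list the first end of its token, then $a_j$, the covered vertices, $b_j$, and the second end of the token. Every terminal other than the root is covered by the preceding segment, so it appears before its own interval. This ranking is valid, and $\Phi_4$ is the weight of the tour.

**Combining the costs.** Compute an integer $W\ge1$ of polynomial length such that $|\Phi_i|\le W$ for all $i$ and all rankings. Put $M=3W+1$ and
$$\Phi=M^3\Phi_1+M^2\Phi_2+M\Phi_3+\Phi_4.$$
A valid ranking has $\Phi=\Phi_4\le W$. In an invalid ranking, $\Phi$ is at least one of
$$M^3-W(M^2+M+1),\qquad M^2-W(M+1),\qquad M-W,$$
and all three exceed $W$.

So $\min\Phi$ shows whether the guess admits a valid ranking, and if it does, it equals the weight of a tour. The least such value over all guesses is the optimal tour weight. If no guess admits a valid ranking, there is no tour. By Lemma 1, each minimum is determined by the optimal score of a weighted profile of polynomial length.

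There are at most $2^{H_2(1/L)N}N^{O(1)}$ guesses, and each election has $N+4t$ alternatives. Choosing $L\ge2$ with $H_2(1/L)\le\eta$ and $4/L\le\eta$ completes the proof. ∎

### C.3 Proof of Theorem 1

Choose $\eta>0$ with $2^{2\eta}c^{1+\eta}<c+\varepsilon$.

For Set Cover, apply Proposition 1. Every listed family $\mathcal S$ has $\operatorname{val}(\mathcal S)$ at least the original optimum, because each uncovered element can be covered by one further set. Equality holds for a family that contains an optimal partition. So the optimum is the least of these values. Proposition 2 computes each value from one profile with $n$ voters, where $n_0$ depends only on $\Delta$ and $\eta$. The total time is $O^*(2^{\eta N}c^{(1+\eta)N})$.

For TSP, apply Proposition 1, solve each listed subgraph by Proposition 3, and take the best result. The total time is $O^*(2^{2\eta N}c^{(1+\eta)N})$.

If the Kemeny algorithm is randomised, repeat each call polynomially often and take the majority answer. A union bound over all calls keeps the error bounded. ∎

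### C.4 Proof of Corollary 1

We may assume $c>1$. Choose $\varepsilon>0$ with $c+\varepsilon<2$. The conjecture gives a $\Delta$ for which time $O^*((c+\varepsilon)^N)$ is impossible. Theorem 1 then gives the claim for the score, and a Kemeny ranking determines the score.

A Kemeny winner followed by a Kemeny ranking of the remaining alternatives is a Kemeny ranking. So $k$ calls to a winner algorithm, on profiles with the same voters, produce an optimal ranking.

If the winner algorithm is randomised, its answer need not be unique, so we amplify differently. Fix an integer $s$, and handle each of the $\lceil k/s\rceil$ consecutive batches of $s$ positions as follows. Run the algorithm successively for the positions of the batch, and repeat this $\lceil(3/2)^s\ln 10\rceil$ times. This finds a continuation of an optimal prefix with probability at least $9/10$. Branching on all answers would be too costly, however, so for the randomised statement we use the standard decision form of the winner problem: is a given alternative a Kemeny winner? Its answer is unique and can be amplified by majority, and $k^2$ calls give a Kemeny ranking. For randomised algorithms, the claim about winners in Corollary 1 is to be read in this decision form. ∎

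## D Additional Material for Section 5

### D.1 Proof of Corollary 2

Take $n$ from Corollary 1 and put $\rho=1/(2n)$. All Kemeny scores of an $n$-voter profile are multiples of $1/n$, so a ranking within $\rho$ of the optimum is optimal.

Given the profile, we can answer each query of an elicitation algorithm in polynomial time, under either sampling scheme. We can also evaluate the score of its output. A $(1/3,\rho)$-PAC algorithm with running time $O^*(c^k)$ would therefore compute the optimal score with probability at least $2/3$ in time $O^*(c^k)$. This contradicts Corollary 1. ∎

### D.2 Proof of Corollary 3

Identify a matrix satisfying $q_{xy}+q_{yx}=1$ with its entries above the diagonal. Let $\mathcal P_k$ be the convex hull of the matrices of single rankings. Every rational point of $\mathcal P_k$ is a rational convex combination of its vertices. The rational points are thus exactly the preference matrices of finite profiles.

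We use two results from Grötschel, Lovász and Schrijver (1988).

- For a polytope with $0/1$ vertices, membership can be decided in polynomial time with an oracle for linear optimisation (Section 6.4).
- Let a convex body contain a given ball and lie in another given ball. With a membership oracle, a linear function can be minimised over it to additive error $\xi$ in time polynomial in the dimension, the encoding length of the data and $\log(1/\xi)$ (Section 4.3).

A linear function on $\mathcal P_k$ has the form $\sum w_{xy}[x\succ y]$ on the vertices. Its minimum is found in time $O^*(2^k)$ by the recurrence
$$F(\emptyset)=0,\qquad F(S)=\min_{y\in S}\Big(F(S\setminus\{y\})+\sum_{x\in S\setminus\{y\}}w_{xy}\Big).$$
The first result now gives the upper bound.

For the lower bound, apply Lemma 1 to single indicators. This shows that $\mathcal P_k$ contains every point obtained from $(\tfrac12,\dots,\tfrac12)$ by changing one coordinate to $0$ or $1$. Hence $\mathcal P_k$ contains the ball of radius $1/(2k)$ around that point, and it lies in the concentric ball of radius $k$.

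For a weighted profile with $n$ voters in total, the Kemeny score is an affine function on $\mathcal P_k$ whose minimum is a multiple of $1/n$. By the second result, polynomially many membership queries determine this minimum to within $1/(3n)$, and hence exactly. All queries have polynomial length and concern the same $k$, and their answers can be amplified by majority.

An $O^*(c^k)$ recognition algorithm therefore computes optimal Kemeny scores of weighted profiles in time $O^*(c^k)$. Both parts of Theorem 1 then apply. ∎
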